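# On the approximation power of deep random networks of fixed width

Claude

*Autonomous unpublished manuscript*

## Abstract

We study tanh networks of fixed width whose Gaussian hidden weights are never trained and whose hidden units all feed a linear output. We show that depth alone makes them universal approximators, almost surely, whenever the width is at least the input dimension and the layers have a negative Lyapunov exponent. At the smallest possible width, their approximation rate for smooth functions is optimal among all linear methods, whereas a positive Lyapunov exponent almost surely destroys universality.

## 1 Introduction

Networks whose hidden weights are drawn at random, and in which only a linear output layer is fitted, are cheap to train and often work well. Their theory rests on width. The units of a wide layer are independent copies of one random function, and a law of large numbers makes their span dense (Igelnik & Pao, 1995; Rahimi & Recht, 2008). When all weights can be chosen freely, large width is not needed: networks slightly wider than their input become universal as their depth grows (Hanin & Sellke, 2017; Kidger & Lyons, 2020).

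Deep random vector functional link networks (Shi et al., 2021) stack random layers and connect every hidden unit to the output. This raises the question whether depth can replace width even when only the output is trained.

*Is a random network of fixed width, read out linearly from all its layers, a universal approximator as its depth tends to infinity?*

Such a network can interpolate any given finite data set (Nguyen et al., 2019), but this does not imply that its features have a dense span. To the best of our knowledge the question has been open. The argument for wide networks does not apply, because the input enters only once and each layer is a function of the previous one.

Deep random networks are known to have two phases (Poole et al., 2016; Schoenholz et al., 2017). In the *ordered* phase all inputs are mapped exponentially close together, so deep units are almost constant. In the *chaotic* phase nearby inputs are pulled apart, and this is the phase usually associated with expressive power. One might therefore expect that universality requires chaos.

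**Our contributions.** We prove that it is the ordered phase which gives universality. Let $d$ be the input dimension, $n$ the width and $\lambda$ the Lyapunov exponent of the layers.

- If $\lambda<0$, the network is almost surely universal exactly when $n\ge d$. With $L$ layers it approximates all $C^s$ functions at the rate $L^{-s/n}$. This covers the standard weight variance $1/n$ at every width.
- At the minimal width $n=d$, no linear space of comparable dimension has a better rate. In particular, a wide random layer with the same number of units cannot have one.
- If $n=d$ and $\lambda>0$, the network is almost surely not universal. The closed span of its features even has infinite codimension.

We also show that for large $n$ the sign of $\lambda$ is given by the mean-field criterion of Poole et al. (2016). We do not decide the boundary case $\lambda=0$, or the case $\lambda>0$ with $n>d$.

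## 2 Description of network architecture

Our networks have $d$ input units, $n$ units in each hidden layer and one output unit.

1. Layer $\ell\ge0$ computes $F_\ell(y)=\tanh(W_\ell y+b_\ell)$, where $W_0\in\mathbb R^{n\times d}$ and $W_\ell\in\mathbb R^{n\times n}$ for $\ell\ge1$. The hidden features are $h_\ell=F_\ell\circ\dots\circ F_0$.
2. All weights and biases are independent. Weights have law $\mathcal N(0,\sigma_w^2/n)$ and biases have law $\mathcal N(0,\sigma_b^2)$, where $\sigma_w,\sigma_b>0$.
3. The network of depth $L$ outputs $a+\sum_{\ell=0}^L\langle a_\ell,h_\ell(x)\rangle$. Only $a\in\mathbb R$ and $a_\ell\in\mathbb R^n$ are trained.

The possible outputs form a random linear space $V_L$ of dimension at most $n(L+1)+1$. We put $V_\infty=\bigcup_LV_L$. Almost surely all weight matrices have full rank, which we assume throughout.

Hidden states lie in $Q=[-1,1]^n$. We write $\varphi_{m,\ell}=F_\ell\circ\dots\circ F_{m+1}$ and $\varphi_\ell=\varphi_{0,\ell}$. Let $U_{m,L}$ be the span of the constants and the coordinates of $\varphi_{m,\ell}$ for $m<\ell\le L$. Put $U_L=U_{0,L}$ and $U_\infty=\bigcup_LU_L$. Then
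$$U_{m,L}\circ\varphi_m\subset U_L,\qquad U_{m,L}\circ h_m\subset V_L .$$
Given a base point $p\in Q$, we follow its orbit and the displacement from it:
$$p_\ell=\varphi_\ell(p),\qquad u_\ell(u)=\varphi_\ell(p+u)-p_\ell .$$

We write $|\cdot|$ for the maximum norm and its operator norm, and $\|\cdot\|$ for the Euclidean ones. For a polynomial $P$, $\|P\|_1$ is the sum of the absolute values of its coefficients; for a polynomial map we take the maximum over components. The uniform distance on a set $X$ is $\operatorname{dist}_X$. Unless stated otherwise, constants $C$ depend only on $n,\sigma_w,\sigma_b$ and may change from line to line.

**Lemma 2.1** *For $\ell\ge1$ let $\zeta_\ell=|W_\ell|+|b_\ell|$ and $\kappa_\ell=2e^{2\zeta_\ell}(1+|W_\ell^{-1}|)$. Then $\mathbb E\kappa_\ell^{1/4}<\infty$, and*
$$\kappa_\ell^{-1}|y-y'|\le|F_\ell(y)-F_\ell(y')|\le\kappa_\ell|y-y'|\qquad(y,y'\in Q).$$
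*For every $y\in Q$, the map $G(u)=F_\ell(y+u)-F_\ell(y)$ and its local inverse are holomorphic on the complex polydisc $|u|\le1/\kappa_\ell$ and are bounded there by $\kappa_\ell|u|$.*

**Proof:** We drop the index. The Euclidean norm of a row of $W^{-1}$ is the reciprocal of the distance from a column of $W$ to the span of the others. This distance is distributed as the absolute value of a Gaussian. Hence $\mathbb E|W^{-1}|^{1/2}<\infty$, and Cauchy–Schwarz gives the moment bound.

Pre-activations of points of $Q$ lie in $[-\zeta,\zeta]$, where $e^{-2\zeta}\le\tanh'\le1$. This gives the two-sided inequality.

If $|u|\le1/\kappa$, then $|Wu|\le1/2$. Since $|\tanh'|\le2$ on the strip $|\operatorname{Im}z|\le1/2$, the claim for $G$ follows. With $z=Wy+b$, the inverse is $u\mapsto W^{-1}(\operatorname{artanh}(\tanh z+u)-z)$. As $|\tanh z|\le1-e^{-2\zeta}$, the arguments of artanh have modulus at most $1-e^{-2\zeta}/2$, where $|\operatorname{artanh}'|\le2e^{2\zeta}$. $\square$

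It follows that $u_\ell$ and its local inverse are holomorphic and bounded by $1$ on the polydisc of radius $1/(\kappa_1\cdots\kappa_\ell)$. The next lemma defines the Lyapunov exponent $\lambda=\lambda(n,\sigma_w,\sigma_b)$.

**Lemma 2.2** *There is $\lambda\in\mathbb R$ such that for all $y\in Q$, all $v$ with $\|v\|=1$ and all $k\ge1$,*
$$\big|\mathbb E\log\|D\varphi_k(y)v\|-k\lambda\big|\le C .$$
*The number $k\lambda$ is an average of these expectations over $(y,v)$. For each $y\in Q$, almost surely $k^{-1}\log\|D\varphi_k(y)\|\to\lambda$.*

**Proof:** Let $y_k=\varphi_k(y)$ and let $v_k$ be the direction of $D\varphi_k(y)v$. This is a Markov chain, and the successor of $(y,v)$ is a fixed function of $(Wy+b,Wv)$. That vector consists of $n$ independent centered Gaussian pairs. Their covariance has bounded entries and determinant at least $\sigma_w^2\sigma_b^2/n$. Their densities are thus bounded below by a common positive function, which is Doeblin's condition (Lemma A.5).

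Let $\pi$ be the invariant law. The function $\psi(y,v)=\mathbb E\log\|DF_1(y)v\|$ is bounded by Lemma 2.1. Put $\lambda=\pi(\psi)$. The identity $\mathbb E\log\|D\varphi_k(y)v\|=\sum_{j<k}\mathbb E\psi(y_j,v_j)$ gives the first two claims.

The difference $\log\|D\varphi_k(y)v\|-\sum_{j<k}\psi(y_j,v_j)$ is a martingale whose increments have bounded variance, so it is $o(k)$ almost surely. The law of large numbers for the chain, applied with $v$ running through a basis, gives the last claim. $\square$

## 3 Main result

Our key lemma holds in both phases. It says that $O(K^n)$ random layers reproduce all polynomials of degree $K$ near a given point. Up to a constant factor, this is one layer per monomial.

**Lemma 3.1** *There is an integer $A\ge1$ such that, for every $K\ge1$ and $p\in Q$, the following holds with probability at least $1-A/K$. For every monomial $u^\alpha$ of degree at most $K$ there is $g\in U_{AK^n}$ with*
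$$|u^\alpha-g(p+u)|\le\big(e^{AK^n}|u|\big)^{K+1}\qquad\text{whenever }|u|\le e^{-AK^n}.$$

The proof is in Appendix B. Its idea is to consider the direction in the space of Taylor polynomials that is worst covered by the previous layers. With constant probability the next unit has a component of controlled size in this direction. A determinant bound limits how often this can happen before all directions are covered.

The neighborhood in Lemma 3.1 is tiny, but an ordered network eventually moves all inputs into such a neighborhood. It contracts different directions at different rates, so the contraction cannot in general be undone by a linear map. The next lemma, proved in Appendix C, undoes it by polynomials of bounded degree, up to a fixed change of coordinates.

**Lemma 3.2** *Let $\lambda<0$. There are constants $c,\beta>0$ and an integer $r\ge1$ such that, for Lebesgue almost every $p\in Q$, the following holds almost surely. There exist $\rho>0$, a real analytic map $\Theta:\{|u|<\rho\}\to\mathbb R^n$ with $\Theta(0)=0$ and $D\Theta(0)=I$, and polynomial maps $P_\ell$ of degree at most $r$, such that for all large $\ell$ and all $|u|<\rho$,*
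$$|u_\ell(u)|\le e^{-c\ell},\qquad\|P_\ell\|_1\le e^{\beta\ell},\qquad|\Theta(u)-P_\ell(u_\ell(u))|\le e^{-\ell}.$$

In the chaotic phase we use instead that a pair of inputs forgets its initial position. This is proved in Appendix D.

**Lemma 3.3** *Let $\lambda>0$. There are $a,\vartheta\in(0,1)$ and $C$ with the following property. For every measurable $\psi:Q^2\to[-1,1]$ there is $\bar\psi\in\mathbb R$ such that, for all $\ell\ge0$ and all $y\ne y'$ in $Q$,*
$$\mathbb E\|\varphi_\ell(y)-\varphi_\ell(y')\|^{-a}\le C\|y-y'\|^{-a},\qquad
\big|\mathbb E\psi(\varphi_\ell(y),\varphi_\ell(y'))-\bar\psi\big|\le C\vartheta^\ell\|y-y'\|^{-a}.$$

**Definition 3.4** *The network is universal if $V_\infty$ is dense in $C(X)$ for every compact $X\subset\mathbb R^d$. For an integer $s\ge1$ and a set of functions $V$, let*
$$\operatorname{err}_s(V,X)=\sup\{\operatorname{dist}_X(f,V):\|f\|_{C^s}\le1\}.$$
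*Here $f$ is defined on the whole ambient space, and $\|f\|_{C^s}$ is the largest supremum norm of its partial derivatives of order at most $s$.*

**Theorem 3.5** *The following statements hold almost surely, simultaneously for all integers $s\ge1$ and all compact $X\subset\mathbb R^d$ with non-empty interior. Implied constants may depend on $s$, $X$ and the draw of the hidden weights.*

1. *If $n\ge d$ and $\lambda<0$, the network is universal and $\operatorname{err}_s(V_L,X)=O(L^{-s/n})$.*
2. *If $n=d$ and $\lambda<0$, then $\operatorname{err}_s(V_L,X)\asymp L^{-s/d}$. No linear spaces of dimension $O(L)$ achieve a smaller order.*
3. *If $n=d$ and $\lambda>0$, the closure of $V_\infty$ has infinite codimension in $C(X)$.*
4. *If $n<d$, the network is not universal.*

**Proof:**

**1.** Call a cube $B\subset\mathbb R^n$ *good* for the layers $F_1,F_2,\dots$ if the diameter of $\varphi_\ell(B)$ decays exponentially and $\operatorname{err}_s(U_L,B)=O(L^{-s/n})$ for every $s$. A subcube of a good cube is good.

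*Step 1: for almost every $p\in Q$, almost surely some cube centered at $p$ is good.*

Take the objects of Lemma 3.2. Choose $\rho'<\rho$ so that $\Theta$ is a diffeomorphism on a neighborhood of $\{|u|\le\rho'\}$ and satisfies $|\Theta|\le1/2$ there. Let $B=\{p+u:|u|\le\rho'\}$. In this step constants may depend on $p$, $s$ and the layers, but not on $f$ or $K$.

Let $K$ run through the powers of two, and set
$$m=\lceil2AK^n/c\rceil,\qquad L_K=m+AK^n,\qquad k=\Big\lfloor K\min\Big\{\frac1r,\frac{c}{4(\beta+1)}\Big\}\Big\rfloor .$$
Apply Lemma 3.1 at $p_m$ to the layers $F_{m+1},F_{m+2},\dots$, which are independent of $p_m$. The failure probabilities are summable, so its conclusion holds almost surely for all large $K$. On $B$ we have $e^{AK^n}|u_m|\le e^{-cm/2}$. Therefore
$$\operatorname{dist}_B(u_m^\alpha,U_{L_K})\le e^{-cmK/2}\quad\text{for every monomial of degree at most }K.\tag{1}$$

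Let $\|f\|_{C^s}\le1$. Composing with $\Theta^{-1}$ and multiplying by a fixed cutoff, we find $\tilde f$ with $\|\tilde f\|_{C^s}\le C$ and $f(p+u)=\tilde f(\Theta(u))$ on $B$. By Lemma A.2 there is a polynomial $R$ of degree at most $k$ with $|\tilde f-R|\le Ck^{-s}$ on $Q$. By the same lemma, $R$ is $Ck^2$-Lipschitz on $Q$ and $\|R\|_1\le C^k$.

For large $K$, both $\Theta(u)$ and $P_m(u_m(u))$ lie in $Q$. Hence
$$|f(p+u)-(R\circ P_m)(u_m(u))|\le Ck^{-s}+Ck^2e^{-m}\quad\text{on }B.$$
The polynomial $R\circ P_m$ has degree at most $rk\le K$, and for large $K$,
$$\|R\circ P_m\|_1\le C^ke^{\beta mk}\le e^{(\beta+1)mk}\le e^{cmK/4}.$$
Applying (1) to each of its monomials yields
$$\operatorname{dist}_B(f,U_{L_K})\le Ck^{-s}+Ck^2e^{-m}+e^{-cmK/4}=O(K^{-s}).$$
Since $L_K\asymp K^n$ and the spaces $U_L$ increase, $B$ is good.

*Step 2: some layer maps all inputs into a good cube.*

For $m\ge1$, let $\varrho_m$ be the supremum of the radii, at most $1$, of cubes centered at $\tanh b_m$ that are good for $F_{m+1},F_{m+2},\dots$. The point $\tanh b_m$ has a density and is independent of these layers. Step 1 therefore gives $\varrho_m>0$ almost surely.

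As $W_m$ is independent of $\varrho_m$, the event $|W_m|<\varrho_m$ has positive probability. These events are shifts of one another in an i.i.d. sequence. By the ergodic theorem one of them occurs almost surely, and we fix such an $m$.

For $y\in Q$ we have $|F_m(y)-\tanh b_m|\le|W_m|$. Thus $h_m(\mathbb R^d)$ lies in a cube that is good for the subsequent layers.

The map $\varphi_m\circ\tanh$ is a diffeomorphism of $\mathbb R^n$ onto an open set, and $x\mapsto W_0x+b_0$ is injective. So $h_m$ has a smooth left inverse on an open set containing its image. Using a cutoff, every $f$ with $\|f\|_{C^s}\le1$ can be written on $X$ as $\tilde f\circ h_m$, where $\|\tilde f\|_{C^s}$ is bounded independently of $f$. The inclusion $U_{m,L}\circ h_m\subset V_L$ gives the rate. Smooth functions are dense in the continuous functions on any compact set, so the network is universal.

**2.** This follows from part 1 and the lower bound in Lemma A.3.

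**3.** Suppose that with positive probability the codimension is finite for some $X$. The map $h_0$ is a diffeomorphism onto $(-1,1)^n$, so $h_0(X)$ contains a cube $B$ with rational corners. Restriction to $h_0^{-1}(B)$ shows that the closure of $U_\infty$ has finite codimension in $C(B)$. Adding all polynomials up to a suitable degree then gives a dense subspace.

There are only countably many cubes and degrees to choose from. Hence there are a deterministic cube $B\subset(-1,1)^n$ and a deterministic finite-dimensional space $\mathcal E$ of polynomials with
$$\eta:=\mathbb P\big(U_\infty+\mathcal E\text{ is dense in }C(B)\big)>0 .$$
Also $\eta':=\mathbb P(F_1(Q)\subset B)>0$. We will derive a contradiction by counting dimensions. From now on all spans are complex.

*Test functions.* Let $\mu$ be the uniform distribution on $Q$ and fix $\varepsilon>0$. Let $\xi\sim\mathcal N(0,\varepsilon^{-2}I)$ be independent of the network, and put $e_\xi(y)=e^{i\langle\xi,y\rangle}$. Define functions in $L^2(\mu)$, and positive semi-definite operators on that space, by
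$$g_{\ell,\xi}=e_\xi\circ\varphi_\ell-\int e_\xi\circ\varphi_\ell\,d\mu,\qquad S_\ell=\mathbb E_\xi\big[g_{\ell,\xi}\,g_{\ell,\xi}^*\big].$$
The kernel $s_\ell$ of $S_\ell$ is obtained by centering
$$k_\ell(y,y')=\exp\big(-\|\varphi_\ell(y)-\varphi_\ell(y')\|^2/(2\varepsilon^2)\big)$$
in both variables. In particular $|s_\ell|\le2$ and $\iint s_\ell=0$, where double integrals refer to $\mu\otimes\mu$.

The constants below do not depend on $\varepsilon$, $\ell$ or $L$. We have $e^{-t^2/(2\varepsilon^2)}\le(\varepsilon/t)^a$ for $t>0$, and $\iint\|y-y'\|^{-a}<\infty$. The first bound of Lemma 3.3 therefore gives
$$\mathbb E\operatorname{tr}S_\ell^2\le\mathbb E\iint k_\ell^2\le\mathbb E\iint k_\ell\le C\varepsilon^a.\tag{2}$$

For $j\ge1$ we have $\operatorname{tr}(S_\ell S_{\ell+j})=\iint s_\ell k_{\ell+j}$. Condition on $F_1,\dots,F_\ell$ and apply the second bound of Lemma 3.3 to the next $j$ layers. The constant $\bar\psi$ drops out because $\iint s_\ell=0$, and we obtain
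$$\mathbb E\operatorname{tr}(S_\ell S_{\ell+j})\le C\vartheta^j\,\mathbb E\iint\|\varphi_\ell(y)-\varphi_\ell(y')\|^{-a}\le C\vartheta^j .$$
By (2) and Cauchy–Schwarz, this expectation is also at most $C\varepsilon^a$. Thus $S=S_1+\dots+S_L$ satisfies
$$\mathbb E\operatorname{tr}S^2\le L\,\delta(\varepsilon),\qquad\delta(\varepsilon):=C\sum_{j\ge0}\min\{\varepsilon^a,\vartheta^j\},$$
and $\delta(\varepsilon)\to0$ as $\varepsilon\to0$.

*Upper bound.* Let $\Pi$ be the orthogonal projection of $L^2(\mu)$ onto $U_{2L}+\sum_{\ell=1}^L\mathcal E\circ\varphi_\ell$. Its rank is at most $DL$, where $D=2n+1+\dim\mathcal E$. Cauchy–Schwarz for the trace inner product gives
$$\mathbb E\operatorname{tr}(\Pi S)\le L\sqrt{D\,\delta(\varepsilon)}.\tag{3}$$

*Lower bound.* Choose $L$ so large that $\operatorname{dist}_B(e_\xi,U_L+\mathcal E)\le1/2$ with probability at least $\eta/2$ over $\xi$ and the layers. For $1\le\ell\le L$, the events
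$$F_\ell(Q)\subset B\qquad\text{and}\qquad\operatorname{dist}_B(e_\xi,U_{\ell,\ell+L}+\mathcal E)\le1/2$$
are independent, so both occur with probability at least $\eta\eta'/2$. In that case the unit vector $e_\xi\circ\varphi_\ell$ is within $1/2$ of the range of $\Pi$, and hence $\|\Pi(e_\xi\circ\varphi_\ell)\|_{L^2}^2\ge3/4$.

The range of $\Pi$ contains the constants. Together with (2), this gives
$$\mathbb E\operatorname{tr}(\Pi S_\ell)=\mathbb E\|\Pi(e_\xi\circ\varphi_\ell)\|_{L^2}^2-\mathbb E\iint k_\ell\ \ge\ \tfrac38\eta\eta'-C\varepsilon^a .$$
Summing over $\ell$ and comparing with (3), we get $\frac38\eta\eta'\le C\varepsilon^a+\sqrt{D\delta(\varepsilon)}$ for every $\varepsilon>0$. This is false for small $\varepsilon$.

**4.** Every function in $V_\infty$ is invariant under translations by the non-trivial kernel of $W_0$. $\square$

The proof of Lemma 3.1 uses only the first unit of each layer, so one output connection per layer suffices for parts 1 and 2. Connecting the inputs to the output as well, as Shi et al. (2021) do, changes nothing in parts 1–3.

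The activation function matters. With ReLU, each layer $\ell\ge1$ has only negative parameters with probability $2^{-n(n+1)}$. Such a layer outputs zero and all later features are constant, so $V_\infty$ is almost surely finite-dimensional (compare Lu et al., 2020).

The collapse of the ordered phase does have a cost, namely large output weights. By Step 2, the diameter of $h_\ell(\mathbb R^d)$ decays exponentially. A readout of any depth whose weights have $\ell_1$ norm at most $R$ is therefore within $1/R$ of $V_{O(\log R)}$. By Lemma A.3, such readouts have worst-case error at least of order $(\log R)^{-s/d}$. Attaining the rate in part 2 thus requires weights that are exponentially large in $L$.

## 4 Examples

**Location of the two phases.** Let $z\sim\mathcal N(0,q)$ and define
$$\mathcal V(q)=\sigma_b^2+\sigma_w^2\,\mathbb E\tanh^2z,\qquad\chi(q)=\sigma_w^2\,\mathbb E\operatorname{sech}^4z .$$
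Since $t\operatorname{sech}^2t\le\tanh t$ for $t\ge0$, we have
$$0\le q\mathcal V'(q)=\sigma_w^2\,\mathbb E[z\tanh z\operatorname{sech}^2z]\le\mathcal V(q)-\sigma_b^2 .$$
As $\mathcal V\le\sigma_b^2+\sigma_w^2$, the map $\mathcal V$ is a strict contraction in the variable $\log q$. It has a unique fixed point $q^*$, and $\mathcal V'(q^*)<1$. The number $\chi^*=\chi(q^*)$ is the order parameter of Poole et al. (2016).

**Proposition 4.1**

1. *If $\sigma_w\le1$, then $\lambda<0$ at every width.*
2. *If $\chi^*\ne1$, then $\lambda$ has the sign of $\chi^*-1$ at all sufficiently large widths.*

**Proof:** **1.** By Jensen's inequality, $\mathbb E\log\|DF_1(y)v\|<\mathbb E\log\|W_1v\|\le\log\sigma_w$ for unit vectors $v$. Now use Lemma 2.2 with $k=1$.

**2.** Put $y_t=\varphi_t(y)$ and $v_t=\sqrt n\,D\varphi_t(y)v$, and let
$$q_t=\sigma_b^2+\frac{\sigma_w^2}n\|y_t\|^2,\qquad\gamma_t=\frac{\sigma_w^2}n\langle y_t,v_t\rangle,\qquad m_t=\frac{\sigma_w^2}n\|v_t\|^2 .$$
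Given the first $t$ layers, $(W_{t+1}y_t+b_{t+1},W_{t+1}v_t)$ consists of $n$ independent Gaussian pairs with variances $q_t,m_t$ and covariance $\gamma_t$. The next triple is an average over these pairs. Its conditional mean is given by the continuous map
$$q^+=\mathcal V(q),\qquad\gamma^+=\mathcal V'(q)\gamma,\qquad m^+=\chi(q)\Big(m-\frac{\gamma^2}q\Big)+\frac{\gamma^2}{q^2}\sigma_w^2\,\mathbb E[z^2\operatorname{sech}^4z].$$
Cauchy–Schwarz applied to the formula for $q\mathcal V'(q)$ yields
$$m^+-(\gamma^+)^2/q^+\ge\chi(q)\,(m-\gamma^2/q).$$

The initial triples lie in a compact set independent of $n$, on which $m_0=\sigma_w^2$ and $m_0-\gamma_0^2/q_0\ge m_0\sigma_b^2/(\sigma_b^2+\sigma_w^2)$. Under the deterministic iteration, $q_t\to q^*$ and $\gamma_t\to0$ uniformly on this set. If $\chi^*<1$, the bound $m^+\le\chi(q)m+C\gamma^2$ gives $m_t\to0$ uniformly. If $\chi^*>1$, the last display gives $m_t\to\infty$ uniformly. Fix $k$ such that the deterministic value of $\log(m_k/m_0)$ is always at most $-1$ in the first case, and always at least $1$ in the second.

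As $n\to\infty$, Chebyshev's inequality shows that the random triples follow the deterministic ones for $k$ steps in probability, uniformly in the initial triple. Each increment $\log(m_{t+1}/m_t)$ is the logarithm of an average of terms $\sigma_w^2\operatorname{sech}^4(z_i)g_i^2$. Here, given the past, $g_i$ is standard normal and $z_i$ is centered normal with bounded variance. This logarithm lies between the average of the logarithms and the average itself, so it is bounded in $L^2$ uniformly in $n$.

Consequently, for large $n$, the expectation $\mathbb E\log(m_k/m_0)=2\,\mathbb E\log\|D\varphi_k(y)v\|$ has the asserted sign for all $(y,v)$. Lemma 2.2 finishes the proof. $\square$

Both phases occur. Indeed, $q^*\le\sigma_b^2+\sigma_w^2$ implies $\chi^*\to\infty$ as $\sigma_w\to\infty$ with $\sigma_b$ fixed.

**Regression.** Let $n=d$ and $\sigma_w\le1$. Consider $N$ independent samples with inputs in a compact set, bounded conditional variance, and a regression function with $\|f\|_{C^s}\le1$. Fit the output layer by least squares and truncate the predictions to $[-1,1]$.

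For a linear space of dimension $D$, the mean squared error of this estimator is at most $O(D\log N/N)$ plus eight times the squared $L^2$ approximation error (Györfi et al., 2002, Theorem 11.3). Take $L\asymp(N/\log N)^{d/(2s+d)}$. By Theorem 3.5, for almost every draw of the hidden weights the error is
$$O\big((\log N/N)^{2s/(2s+d)}\big).$$
This is the minimax rate up to the logarithm.

## 5 Related work

Approximation theorems for random features (Igelnik & Pao, 1995; Rahimi & Recht, 2008; Gonon et al., 2023) let the number of units in a layer grow. Theorems for networks of bounded width (Hanin & Sellke, 2017; Kidger & Lyons, 2020; Park et al., 2021) choose the hidden weights for the target. So do constructions that add layers successively to reduce a residual (Wang & Li, 2018; Zhang et al., 2026). If only the last layer is read out, width $d$ is insufficient for activations such as tanh, even with freely chosen weights (Johnson, 2019).

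The closest result for our architecture is due to Nguyen et al. (2019). They show that $N$ sigmoid units taken from arbitrary layers are, for almost all weights, linearly independent on $N$ given inputs. Lemma 3.1 is a quantitative counterpart for Taylor coefficients. Their property holds in both phases, so Theorem 3.5 shows that interpolation and approximation behave differently here.

Several of our tools are known from other settings.

- Mhaskar (1996) obtains optimal rates by producing polynomials from a smooth activation with small, chosen weights.
- The determinant in Appendix B is the potential used for linear bandits (Abbasi-Yadkori et al., 2011).
- Lemma 3.2 is a weak form of the non-stationary normal forms for contractions (Guysinsky & Katok, 1998; Kalinin & Sadovskaya, 2017).
- The passage from a positive exponent to decay of correlations through the two-point motion follows Baxendale & Stroock (1988), Dolgopyat et al. (2004) and Blumenthal et al. (2023).
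- The dimension count in part 3 is in the spirit of Ramanathan & Steger (1995).

## 6 Conclusion

Depth can replace width in a random feature model. An ordered tanh network no wider than its input is almost surely universal and has the optimal approximation rate, while a chaotic network of the same size is not universal. The case $\lambda=0$ remains open. For $n>d$, so do the chaotic phase and the exact rate in the ordered phase.

## A Mathematical tools

Let $J_Kg$ denote the Taylor polynomial of $g$ at $0$ of degree $K$. Let $\mathcal P_K$ be the space of real polynomials in $n$ variables of degree at most $K$ without constant term. Degrees are total degrees.

**Lemma A.1** (Cauchy estimates) *Let $g$ be holomorphic and bounded by $1$ on the polydisc $|u|\le1/\kappa$. Its Taylor coefficients of degree $j$ have modulus at most $\kappa^j$. If $\kappa|u|\le1/2$, then $|g(u)-J_Kg(u)|\le2(\kappa|u|)^{K+1}$.*

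**Lemma A.2** (Lorentz, 1966; Brudnyi & Ganzburg, 1973) *Fix a cube $B$ in a Euclidean space. There is $C=C(B)$ such that every polynomial $R$ of degree at most $k$, where $k\ge1$, satisfies:*

1. *(Bernstein) $\|R\|_1\le C^k\sup_B|R|$.*
2. *(Markov) $\sup_B\|\nabla R\|\le Ck^2\sup_B|R|$.*
3. *(Remez) $|R|\ge C^{-k}\sup_B|R|$ on at least half of the volume of $B$.*

*Moreover (Jackson), every $f\in C^s$ is within $C(B,s)\|f\|_{C^s}k^{-s}$ of such a polynomial, uniformly on $B$.*

**Lemma A.3** (Kolmogorov widths; Lorentz, 1966) *If the compact set $X\subset\mathbb R^d$ has non-empty interior, every linear space $V\subset C(X)$ of dimension at most $D$, where $D\ge1$, satisfies $\operatorname{err}_s(V,X)\ge c(X,s)D^{-s/d}$ with $c(X,s)>0$.*

**Lemma A.4** (Oseledets; Arnold, 1998) *Let $(T_\ell)_{\ell\in\mathbb Z}$ be a stationary ergodic sequence of invertible matrices with $\mathbb E\log^+\|T_0^{\pm1}\|<\infty$. Almost surely the space splits into subspaces $E_j$, with real exponents $\chi_j$, such that every solution of $v_\ell=T_\ell v_{\ell-1}$ with $v_0\in E_j\setminus\{0\}$ satisfies $\ell^{-1}\log\|v_\ell\|\to\chi_j$ as $\ell\to\pm\infty$.*

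**Lemma A.5** (Harris; Hairer & Mattingly, 2011) *Let $\mathsf P$ be a Markov kernel and $H\ge0$ a function with $\mathsf PH\le\gamma H+C_0$, where $\gamma<1$. Suppose that on each sublevel set of $H$ the measures $\mathsf P(x,\cdot)$ dominate a common non-zero measure. Then there are a unique invariant law $\pi$ and constants $C$ and $\vartheta<1$ such that*
$$|\mathsf P^j\psi(x)-\pi(\psi)|\le C\vartheta^j(1+H(x))\qquad\text{whenever }|\psi|\le1 .$$

The case $H=0$ is Doeblin's condition. The stationary chain is then mixing, and bounded functions obey the strong law of large numbers from every starting point (Meyn & Tweedie, 1993).

## B Proof of Lemma 3.1

Give $\mathcal P_K$ the inner product in which the monomials are orthonormal. Its dimension $M$ satisfies $K\le M\le(2K)^n$. Let $e_t\in\mathcal P_K$ be the Taylor polynomial of the first coordinate of $u_t$, and put
$$\Sigma_t=\sum_{j=1}^te_je_j^\top,\qquad\Sigma_0=0 .$$
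Choose, measurably in $F_1,\dots,F_t$, a unit eigenvector $\nu_t$ for the smallest eigenvalue of $\Sigma_t$. Transport it to layer $t$ by defining
$$\tilde\nu_t(P)=\langle\nu_t,J_K(P\circ u_t)\rangle\quad(P\in\mathcal P_K),\qquad\mu_t=\max_{u^\alpha\in\mathcal P_K}|\tilde\nu_t(u^\alpha)| .$$

*A new unit detects $\nu_t$ with constant probability.* Let $w$ and $b$ be the weights and bias of the first unit of layer $t+1$. Put $z=\langle w,p_t\rangle+b$ and $\tau=\tanh z$.

From $\tanh'=1-\tanh^2$ one gets by induction that $\tanh^{(j)}(z)/j!=H_j(\tau)$, where $H_j$ is a polynomial of degree $j+1$ with leading coefficient $(-1)^j$. The first coordinate of $u_{t+1}$ is $\tanh(z+\langle w,u_t\rangle)-\tanh z$, and $u_t(0)=0$. Hence
$$\langle\nu_t,e_{t+1}\rangle=\sum_{j=1}^KH_j(\tau)\,\tilde\nu_t\big(\langle w,u\rangle^j\big).$$
Given the first $t$ layers, this is a polynomial in $(w,\tau)$ of degree at most $2K+1$. If $u^\alpha$ has degree $j$, the coefficient of $w^\alpha\tau^{j+1}$ is $(-1)^j\frac{j!}{\alpha!}\tilde\nu_t(u^\alpha)$. So some coefficient has modulus at least $\mu_t$.

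The conditional density of $(w,\tau)$ is bounded below on $[-\frac12,\frac12]^{n+1}$, uniformly in $p_t\in Q$. By parts 1 and 3 of Lemma A.2, there are constants $c_0,C_0>0$ such that
$$|\langle\nu_t,e_{t+1}\rangle|\ge C_0^{-K}\mu_t\tag{4}$$
with conditional probability at least $c_0$. Call step $t$ *successful* if (4) holds.

Let $T=\lceil16M/c_0\rceil$ and $\bar\kappa=\kappa_1\cdots\kappa_T$. The number of successes among $t=0,\dots,T-1$ stochastically dominates a binomial variable with parameters $T$ and $c_0$. By Chernoff's bound it is at least $8M$, except with probability $e^{-2M}$. By Chebyshev's inequality, $\log\bar\kappa\le(1+\mathbb E\log\kappa_1)T$, except with probability $C/T$. We assume both events from now on. The total failure probability is at most $C/K$.

*Bounds on the transport.* For $t\le T$, the map $u_t$ and its local inverse are bounded by $1$ on the polydisc of radius $1/\bar\kappa$. Lemma A.1 gives $\|e_t\|^2\le M\bar\kappa^{2K}$.

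Some monomial satisfies $|\langle\nu_t,u^\alpha\rangle|\ge M^{-1/2}$. The polynomial $P=J_K\big((u_t^{-1})^\alpha\big)$ has coefficients of modulus at most $\bar\kappa^K$, and $J_K(P\circ u_t)=u^\alpha$. Therefore $M^{-1/2}\le M\bar\kappa^K\mu_t$.

It follows that for a suitable $\Gamma=e^{CK^{n+1}}\ge2$,
$$\operatorname{tr}\Sigma_T\le\Gamma^2,\qquad|\langle\nu_t,e_{t+1}\rangle|\ge\Gamma^{-1}\text{ at every successful step.}$$

*The smallest eigenvalue.* Suppose that $\Sigma_T$ has an eigenvalue at most $\Gamma^{-4}$. Then so does every $\Sigma_t$ with $t\le T$. Put $\Delta_t=\det(I+\Gamma^4\Sigma_t)$. The formula for a rank-one update gives
$$\frac{\Delta_{t+1}}{\Delta_t}=1+e_{t+1}^\top(\Gamma^{-4}I+\Sigma_t)^{-1}e_{t+1}\ge1+\tfrac12\Gamma^4\langle\nu_t,e_{t+1}\rangle^2 .$$
This ratio is at least $1$ at every step and at least $\Gamma$ at a successful step. So $\Delta_T\ge\Gamma^{8M}$. But $\Delta_T\le(1+\Gamma^6)^M\le\Gamma^{7M}$, a contradiction.

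Thus $\Sigma_T\succeq\Gamma^{-4}I$, and each monomial in $\mathcal P_K$ can be written as $u^\alpha=\sum_{t=1}^Ta_te_t$ with $\|a\|\le\Gamma^2$. Let $g=\sum_ta_t(\varphi_t-p_t)_1\in U_T$. By Lemma A.1,
$$|u^\alpha-g(p+u)|\le2\sqrt T\,\Gamma^2(\bar\kappa|u|)^{K+1}\qquad\text{if }\bar\kappa|u|\le1/2 .$$
We have $T\le CK^n$, $\bar\kappa\le e^{CK^n}$ and $2\sqrt T\,\Gamma^2\le(e^{CK^n})^{K+1}$, so the claim follows for large $A$. The constant monomial belongs to $U_T$ by definition. $\square$

## C Proof of Lemma 3.2

The chain $p_\ell$ satisfies Doeblin's condition, and its invariant law has a positive density on $(-1,1)^n$. Take a two-sided stationary version of $(p_{\ell-1},F_\ell)$, in which all layers are square and each is independent of the past. This process is mixing. By Fubini's theorem it suffices to prove the assertion almost surely for $p=p_0$.

Put $G_\ell(u)=F_\ell(p_{\ell-1}+u)-p_\ell$, so that $u_\ell=G_\ell\circ\dots\circ G_1$. Since $\log\kappa_\ell$ is integrable, $\kappa_\ell=e^{o(\ell)}$ almost surely.

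*Contraction on a complex neighborhood.* The variables $k^{-1}\log|D\varphi_k(p_0)|$ converge to $\lambda$ and are uniformly integrable by Lemma 2.1. Fix $k$ such that their expectation is negative, and call this expectation $-2c$. For $j\ge0$ put
$$a_j=|D\varphi_{jk,(j+1)k}(p_{jk})|,\qquad\bar\kappa_j=\kappa_{jk+1}\cdots\kappa_{(j+1)k}.$$
We have $a_j\ge1/\bar\kappa_j$. Lemma A.1, applied to one block of layers, gives
$$|u_{(j+1)k}|\le a_j|u_{jk}|\big(1+2\bar\kappa_j^3|u_{jk}|\big)\qquad\text{if }\bar\kappa_j|u_{jk}|\le1/2.\tag{5}$$
By the ergodic theorem, $a_0\cdots a_{j-1}=e^{-2ckj+o(j)}$. We can therefore choose $\rho>0$ with
$$4\rho\sum_{j\ge0}\bar\kappa_j^3\,a_0\cdots a_{j-1}\le\log2 .$$
For complex $|u|<\rho$, induction now gives $|u_{jk}|\le2\rho\,a_0\cdots a_{j-1}$. Indeed, as long as this bound holds, the condition in (5) is satisfied and the product of the factors in parentheses is at most $2$.

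Within a block one loses at most the factor $\bar\kappa_j=e^{o(j)}$. So all $u_\ell$ are holomorphic on $|u|<\rho$, and $|u_\ell|\le e^{-c\ell}$ there for large $\ell$.

*The polynomials.* Let $\Lambda=\mathbb E\log\kappa_1$ and $\beta=\Lambda+1$. Choose $r\ge1$ with $c(r+1)\ge\beta+3$. Define linear maps on $\mathcal P_r$ by
$$T_\ell P=J_r(P\circ G_\ell^{-1}),\qquad\text{so that}\qquad T_\ell^{-1}P=J_r(P\circ G_\ell).$$
Both have norm at most $C\kappa_\ell^r$, so Lemma A.4 applies.

We claim that every $P\in E_j$ with $\chi_j>\Lambda$ has zero linear part. Its backward iterate at time $-\ell$ has norm at most $e^{-\chi_j\ell+o(\ell)}$. Applying $T_i$ multiplies the linear part by $DG_i(0)^{-1}$, whose norm is at most $\kappa_i$. Hence the linear part of $P$ has norm at most $e^{(\Lambda-\chi_j)\ell+o(\ell)}$, which tends to zero. This proves the claim.

Consequently each of the $n$ coordinate functions is the linear part of an element of $\bigoplus_{\chi_j\le\Lambda}E_j$. Let $P_0$ be the polynomial map formed by these elements, and put $P_\ell=T_\ell P_{\ell-1}$ componentwise. Then $DP_0(0)=I$, and $\|P_\ell\|_1\le e^{\beta\ell}$ for large $\ell$.

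*The limit.* The map $P_\ell\circ G_\ell$ is bounded by $\|P_\ell\|_1$ on the polydisc of radius $1/\kappa_\ell$, and its Taylor polynomial of degree $r$ is $P_{\ell-1}$. For large $\ell$, Lemma A.1 therefore gives
$$|P_\ell\circ u_\ell-P_{\ell-1}\circ u_{\ell-1}|\le2e^{\beta\ell}\big(\kappa_\ell e^{-c(\ell-1)}\big)^{r+1}\le e^{-2\ell}$$
on the complex polydisc $|u|<\rho$. Thus $P_\ell\circ u_\ell$ converges uniformly to a holomorphic map $\Theta$, with error at most $e^{-\ell}$ for large $\ell$.

Each $P_\ell\circ u_\ell$ is real on real arguments, vanishes at $0$ and has derivative $I$ there. The same is then true of $\Theta$. $\square$

## D Proof of Lemma 3.3

Let $\mathsf P$ be the kernel of the chain $(\varphi_\ell(y),\varphi_\ell(y'))$ on pairs of distinct points of $Q$. We verify the hypotheses of Lemma A.5 for a power of $\mathsf P$.

*Drift.* By Lemma 2.2 there is $k$ with $\mathbb E\log\|D\varphi_k(y)v\|\ge2$ for all $y\in Q$ and all unit vectors $v$. Put
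$$Y=\log\frac{\|\varphi_k(y)-\varphi_k(y')\|}{\|y-y'\|},\qquad Z=\log(\sqrt n\,\kappa_1\cdots\kappa_k).$$
By Lemma 2.1, $|Y|\le Z$ and $\mathbb Ee^{Z/4}<\infty$.

Let $v$ be the direction of $y'-y$. For fixed layers, $Y-\log\|D\varphi_k(y)v\|$ tends to zero uniformly as $\|y-y'\|\to0$, because $D\varphi_k$ is continuous and invertible on $Q$. This difference is bounded by $2Z$. Dominated convergence gives $\delta>0$ such that $\mathbb EY\ge1$ whenever $\|y-y'\|\le\delta$.

For such pairs and $0<a\le1/8$,
$$\mathbb Ee^{-aY}\le1-a+a^2\,\mathbb E\big[Z^2e^{Z/8}\big].$$
Fix $a$ so small that the right side is some $\gamma<1$. Then $H(y,y')=\|y-y'\|^{-a}$ satisfies, on the whole state space,
$$\mathsf P^kH\le\gamma H+\delta^{-a}\,\mathbb Ee^{aZ}.$$
Also $\mathsf PH\le CH$ by Lemma 2.1, and $H$ is bounded below by a positive constant. Iterating these inequalities gives $\mathsf P^\ell H\le CH$ for all $\ell$, which is the first assertion.

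*Minorization.* The vector $(Wy+b,Wy'+b)$ consists of $n$ independent centered Gaussian pairs. Their covariance has bounded entries, and its determinant is
$$\frac{\sigma_w^4}{n^2}\big(\|y\|^2\|y'\|^2-\langle y,y'\rangle^2\big)+\frac{\sigma_w^2\sigma_b^2}n\|y-y'\|^2 .$$
On a sublevel set of $H$ this is bounded away from zero. The measures $\mathsf P((y,y'),\cdot)$ therefore dominate a common non-zero measure on that set, and so do the measures $\mathsf P^k((y,y'),\cdot)$.

Lemma A.5 now applies to $\mathsf P^k$. Its invariant law $\pi$ is unique, hence also invariant under $\mathsf P$. Write $\ell=jk+i$ with $0\le i<k$, and apply Lemma A.5 to $\mathsf P^i\psi$. Since $1+H\le CH$, this gives the second assertion with $\bar\psi=\pi(\psi)$, after adjusting $C$ and $\vartheta$. $\square$
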